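# WHEN IS THE HOMOGENEOUS SIGNAL ALL THAT SUBPOPULATIONS SHARE? A SHARP THRESHOLD IN FACTOR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* In factor regression for heterogeneous subpopulations, each of $G$ groups has its own latent factors, and the remaining variation has one covariance matrix and one coefficient vector in all groups. We ask when this homogeneous part is the largest that the groups could have in common. When it is, a convex program with no tuning parameter recovers the whole model. For randomly oriented loadings, we find a sharp threshold. With $p$ covariates and $K$ factors per group, recovery is exact if $G(p+1-K)(p+2-K)$ exceeds $(2+\varepsilon)p^2$, and fails if it is below $(2-\varepsilon)p^2$. This holds with probability tending to one as $p\to\infty$, once $G$ exceeds a constant depending on $\varepsilon$. Each group can thus carry about $p(1-\sqrt{2/G})$ factors of arbitrary strengths, without any sparsity. The number of groups required is twice the parameter-counting lower bound. We also prove consistency of the sample version. The proof establishes a phase transition for random semidefinite constraints whose size may be proportional to the dimension.

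*Key words and phrases:* Exact recovery, factor models, Gaussian comparison, heterogeneity, semidefinite programming.

## 1. Introduction

Samples drawn from several subpopulations often share only part of their structure. Wang, Li, Shen and Liu (2023), building on Fan et al. (2018), described this by a factor regression model. Latent factors and their coefficients are specific to each group, while the idiosyncratic components have a common covariance matrix and a common coefficient vector. They separated the two parts by a principal component analysis within each group. Their theory requires a few pervasive factors and a sparse idiosyncratic covariance matrix.

Other methods for separating shared from specific variation also rely on low rank. De Vito et al. (2019) and Mauri, Anceschi and Dunson (2025) assumed that the loadings of all studies are linearly independent, which leaves at most $p/G$ factors per group on average. Gu, Liao and Cai (2026) allowed overlapping loadings and weaker factors, and extracted the loading spaces spectrally.

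For one population with diagonal noise, minimum trace factor analysis offers a convex alternative. Saunderson et al. (2012) related its success to fitting an ellipsoid through random points. Bandeira and Maillard (2025) located the threshold for approximate fitting. The exact problem was then settled in concurrent works, including Misiakiewicz and Wen (2026), de la Cerda et al. (2026) and Koehler and Sohn (2026). These are the closest results to ours. They concern a diverging number of independent scalar constraints.

The model of Wang et al. (2023) suggests a different question. Because both the covariance and the coefficients are shared, the homogeneous part is a common lower bound for the joint covariance matrices of covariates and response. Is it the largest such bound? If so, homogeneity itself separates the two parts, and no assumption on the spectrum or on sparsity is needed. We determine when this happens for randomly oriented loadings. To our knowledge, no threshold was known for this problem.

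Each group contributes one matrix inequality, whose size can be proportional to $p$, and the number of groups can stay bounded. A central limit theorem for individual scalar constraints is therefore unavailable. We take the Gaussian surrogate from Bandeira and Maillard (2025), and the idea of splitting off a low-rank head from Misiakiewicz and Wen (2026). We control the spectrum of every obstruction by a transportation argument. We then compare all constraints with the surrogate at once, using an interpolation in the style of Nourdin, Peccati and Viens (2014) and Peccati and Turchi (2023).

Section 2 sets up the question, and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Motivation and Model Framework

### 2.1. Motivation

Represent each group by the concentration ellipsoid of its covariates and response. The factors stretch the homogeneous ellipsoid in some directions and leave its width unchanged in the others. The homogeneous ellipsoid thus lies inside those of all groups and touches each of them. With few contacts, it can be deformed into a larger one. With enough contacts, it is locked in place. We want to know how many are enough.

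### 2.2. Factor model framework

For subject $i\le n_g$ in group $g\le G$, the model of Wang et al. (2023) is
$$x_{g,i}=\Lambda_g'f_{g,i}+u_{g,i},\qquad y_{g,i}=\mu_g^*+f_{g,i}'\gamma_g^*+u_{g,i}'\beta^*+e_{g,i}.\tag{2.1}$$
Here $\Lambda_g$ is $K_g\times p$. The variables $f_{g,i}$, $u_{g,i}$ and $e_{g,i}$ are centered and uncorrelated, with covariances $I_{K_g}$, $\Sigma_u\succ0$ and $\sigma^2>0$.

Put $d=p+1$ and $L_g=(\Lambda_g,\gamma_g^*)'$. The covariance matrix of $(x_{g,i}',y_{g,i})'$ is
$$\Omega_g=\Omega_0+L_gL_g',\qquad \Omega_0=\begin{pmatrix}\Sigma_u&\Sigma_u\beta^*\\ \beta^{*\prime}\Sigma_u&\beta^{*\prime}\Sigma_u\beta^*+\sigma^2\end{pmatrix}.\tag{2.2}$$
Knowing $\Omega_0$ gives $\Sigma_u$, $\beta^*$ and $\sigma^2$. Subtracting it from $\Omega_g$ gives $K_g$, and $(\Lambda_g,\gamma_g^*)$ up to rotation.

Let $k_g=d-K_g$ be the number of directions that the factors of group $g$ leave untouched. Our results are governed by
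$$\rho=\frac{\sum_{g=1}^Gk_g(k_g+1)}{d(d+1)}.\tag{2.3}$$
With $D=d(d+1)/2$, the matrices $\Omega_0$ and $L_gL_g'$ have $GD+(1-\rho)D$ free parameters, whereas the $\Omega_g$ have $GD$ distinct entries. For $\rho<1$, the covariances therefore generically fail to determine $\Omega_0$. Carlini, Catalisano and Geramita (2012, Theorem 3.2) showed that this count is exact for the linearized equations when $k_g+k_h\le d$ for all $g\ne h$.

## 3. Model Estimation

We measure the size of a common lower bound by its total variance or by its volume:
$$\max_S\ \operatorname{tr}S\quad\text{s.t. } S\preceq\Omega_g\text{ for all }g,\tag{3.1}$$
$$\max_{S\succ0}\ \log\det S\quad\text{s.t. } S\preceq\Omega_g\text{ for all }g.\tag{3.2}$$
Both programs are convex, and neither uses the $K_g$. The second does not depend on the units of measurement.

Each has a unique solution. For (3.2), this follows from strict concavity. For (3.1), Slater's condition gives multipliers $W_g\succeq0$ with $\sum_gW_g=I$ and $(\Omega_g-S)W_g=0$ at every maximizer, so $S=\sum_g\Omega_gW_g$.

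Given data, we replace each $\Omega_g$ by the sample covariance matrix $\hat\Omega_g$, and call the solution $\hat S$. Writing $\beta(S)=S_{xx}^{-1}S_{xy}$, we set $\hat\beta=\beta(\hat S)$.

## 4. Theoretical Properties

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. All limits are taken as $p\to\infty$. The number of groups may be fixed or grow at any speed.

### 4.1. Exact recovery

**Assumption 1** (Random orientation). *Let $L_g^0$ be arbitrary fixed $d\times K_g$ matrices of rank $K_g$, and let $O_g$ be independent Haar orthogonal matrices. For (3.1), $L_g=O_gL_g^0$. For (3.2), $L_g=\Omega_0^{1/2}O_gL_g^0$.*

**Assumption 2.** *We have $K_g\le p$ for all $g$, and $\max_gk_g\le C_0\min_gk_g$ for a constant $C_0\ge2$.*

For (3.1), Assumption 1 covers independent Gaussian loadings with any positive scale for each factor. For (3.2), it asks the same of the whitened loadings. Factor strengths, $\Sigma_u$ and $\beta^*$ are unrestricted.

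**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$. There is a constant $G_0=G_0(\varepsilon,C_0)$ such that, if $G\ge G_0$, the following hold for either program with probability tending to one.*

*(a) If $\rho\ge2+\varepsilon$, the solution is $\Omega_0$.*

*(b) If $\rho\le2-\varepsilon$, the solution $S$ differs from $\Omega_0$. For (3.2), moreover, $\beta(S)\ne\beta^*$.*

Take all $K_g=K$. When $G$ is large but $o(p^2)$, the transition occurs at
$$p-K\approx p\sqrt{2/G}.$$
For every $c<1$, a bounded number of groups thus permits $cp$ factors in each. The number of factors allowed increases with $G$, whereas under linear independence it decreases like $p/G$.

At the extreme $K=p$, the matrices $\Lambda_g'\Lambda_g$ are nonsingular, and the covariances of the covariates cannot determine $\Sigma_u$. Once the response is included, $(1+\varepsilon)p^2$ groups recover the entire model.

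### 4.2. Consistency

**Assumption 3.** *Given the loadings, the observations are independent and Gaussian, and $\omega=\{(p+\log G)/\min_gn_g\}^{1/2}\to0$.*

**Theorem 2.** *Suppose Assumptions 1–3 hold, $G\ge G_0$ and $\rho\ge2+\varepsilon$.*

*(a) For (3.1), $\|\hat S-\Omega_0\|_*/\operatorname{tr}\Omega_0=O_P(G^{1/4}\omega)$. For (3.2), the same bound holds for $d^{-1}\|\Omega_0^{-1/2}\hat S\Omega_0^{-1/2}-I\|_*$.*

*(b) For (3.2), $(\hat\beta-\beta^*)'\Sigma_u(\hat\beta-\beta^*)/\sigma^2=O_P(G\omega)$.*

These bounds do not involve the factor strengths. For fixed $G$ and equal group sizes, $\hat\beta$ is consistent when $p/n_g\to0$. For unrestricted $\beta^*$, this condition would be needed even if the factors were observed.

### 4.3. The underlying phase transition

Let $\mathcal N_1,\dots,\mathcal N_G$ be independent uniformly distributed subspaces of $\mathbb R^d$, with dimensions $k_g$. Define
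$$\mathcal C=\{\Delta=\Delta':\ v'\Delta v\le0\text{ for all }v\in\mathcal N_1\cup\dots\cup\mathcal N_G\}.$$

**Theorem 3.** *Suppose Assumption 2 holds and $G\ge G_0(\varepsilon,C_0)$. With probability tending to one, the following hold.*

*(a) If $\rho\ge2+\varepsilon$, then $\|\Delta\|_*\le-C_\varepsilon G^{1/4}\operatorname{tr}\Delta$ for all $\Delta\in\mathcal C$, where $C_\varepsilon$ depends only on $\varepsilon$ and $C_0$.*

*(b) If $\rho\le2-\varepsilon$, some symmetric matrix of positive trace is negative definite on every $\mathcal N_g$.*

**Corollary 1.** *The probability that $I_d=\sum_gW_g$ for some $W_g\succeq0$ with ranges in $\mathcal N_g$ tends to one in case (a), and to zero in case (b).*

For $k_g=1$, the corollary says that a random frame becomes scalable, in the sense of Kutyniok et al. (2013), at $d^2$ vectors. In general, it gives the threshold for conclusive exclusion (Bandyopadhyay et al. (2014)) of real mixed quantum states with random supports. The constant 2 arises because the semidefinite cone has half the statistical dimension of its ambient space (Amelunxen et al. (2014)).

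## 5. Conclusion

For randomly oriented loadings and sufficiently many groups, the homogeneous signal becomes the largest shared one at $\rho=2$. Homogeneity can therefore replace pervasiveness, sparsity and even low rank.

The results have three limits. The constant $G_0$ from the proof is very large, so we do not locate the threshold for a handful of groups. The proof relies on rotation invariance. We also do not claim that the rate in Theorem 2(b) is optimal. It remains open whether some polynomial-time method succeeds throughout $1<\rho<2$.

## Supplementary Material

Section S1 derives Theorems 1 and 2 and Corollary 1 from Theorem 3. Section S2 proves Theorem 3 from two lemmas, which are established in Section S3.

### S1. Proofs of Theorems 1 and 2 and Corollary 1

Program (3.2) commutes with invertible linear maps, so for it we use the coordinates $(\Sigma_u^{-1/2}x,\,(y-x'\beta^*)/\sigma)$. Then $\Omega_0$ becomes $I$, the loadings become independent Haar rotations of the $L_g^0$, and $\beta(S)$ becomes $\Sigma_u^{1/2}\{\beta(S)-\beta^*\}/\sigma$. For both programs, the spaces $\mathcal N_g=\ker L_g'$ are now as in Theorem 3, and every feasible $S$ satisfies $S-\Omega_0\in\mathcal C$.

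**Proof of Theorem 1.** (a) By Theorem 3(a), every feasible $S\neq\Omega_0$ has smaller trace than $\Omega_0$. For (3.2), use also $\log\det S\le\operatorname{tr}(S-I)$.

(b) Take $\Delta$ from Theorem 3(b). A Schur complement shows that $L_gL_g'-t\Delta\succ0$ for small $t>0$. Thus $\Omega_0+t\Delta$ is feasible and improves the objective.

For (3.2), the solution is then not a multiple of $I$, because $cI$ is feasible only for $c\le1$. Its law is rotation invariant. Hence the last coordinate vector is almost surely not an eigenvector, which means that $S_{xy}\ne0$. ∎

**Proof of Theorem 2.** Gaussian covariance concentration gives
$$(1-\delta)\Omega_g\preceq\hat\Omega_g\preceq(1+\delta)\Omega_g\quad\text{for all }g,$$
with $\delta=C\omega\le1/2$ and probability tending to one. On this event, $(1-\delta)\Omega_0$ is feasible for the sample program, and $\Delta=\hat S/(1+\delta)-\Omega_0\in\mathcal C$.

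(a) Optimality gives $\operatorname{tr}\hat S\ge(1-\delta)\operatorname{tr}\Omega_0$. For (3.2), this uses the arithmetic–geometric mean inequality. So $-\operatorname{tr}\Delta\le2\delta\operatorname{tr}\Omega_0$, and Theorem 3(a) applies.

(b) Let $P=\hat S^{-1}$. Since $\operatorname{tr}\Delta\le0$, we have $\operatorname{tr}\hat S\le(1+\delta)d$. First-order optimality against $(1-\delta)I$ gives $\operatorname{tr}P\le d/(1-\delta)$.

The optimality conditions also give $P=\sum_gW_g$, with $W_g\succeq0$ and $(\hat\Omega_g-\hat S)W_g=0$. From $W_g\preceq P$ we get
$$W_g^{1/2}\hat\Omega_gW_g^{1/2}=W_g^{1/2}\hat SW_g^{1/2}\preceq I.$$
Thus $W_g\preceq\hat\Omega_g^{-1}\preceq2I$ and $\|P\|\le2G$. The identity $(x-1)^2=x(x+x^{-1}-2)$ now yields
$$\|P-I\|_F^2\le\|P\|\operatorname{tr}(P+\hat S-2I)\le6G\delta d.$$

Block inversion gives $\|\beta(\hat S)\|=\|P_{xy}\|/P_{yy}\le\hat S_{yy}\|P_{xy}\|$. The law of $\hat S$ is rotation invariant. Given its eigenvalues, $\hat S_{yy}$ therefore has mean $\operatorname{tr}\hat S/d$, and $\|P_{xy}\|^2$ has mean at most $\|P-I\|_F^2/d$. Markov's inequality completes the proof. ∎

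**Proof of Corollary 1.** The sums $\sum_gW_g$ form a closed convex cone whose polar is $\mathcal C$. This cone contains $I$ exactly when $\operatorname{tr}\Delta\le0$ on $\mathcal C$. ∎

### S2. Proof of Theorem 3

From here on, $c$, $C$ and the constants in $\asymp$ depend only on $C_0$. Sample sizes no longer appear, and $n$ denotes a matrix size.

**Step 1: Reduction.** Put $k=\max_gk_g$, $R=d/k$ and $N=\sum_gk_g$. We may assume that $1/2\le\rho\le4$ and that $R$ exceeds any prescribed constant. To see this, note that
$$G/(C_0R)^2\le\rho\le2G/R^2.$$

In (a), passing to random subspaces of the $\mathcal N_g$ enlarges $\mathcal C$. Repeatedly lower a largest $k_g$ by one, dropping groups that reach zero, and stop just before $\rho$ falls below $2+\varepsilon$. This preserves Assumption 2 and ends with $\rho\le4$. Either all groups remain, so that $R\ge\sqrt{G_0}/(2C_0)$, or $k=1$ and $R=d$.

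In (b), the same lower bound on $R$ already holds. If $\rho<1/2$, add groups of dimension $k$ until $\rho\in[1/2,1]$. This only strengthens the claim.

After the reduction, $G\asymp R^2$ and $N\asymp Rd$.

**Step 2: Witnesses.** Realize $\mathcal N_g$ as the range of a standard Gaussian $d\times k_g$ matrix $\Gamma_g$, and put $\Gamma=(\Gamma_1,\dots,\Gamma_G)$. Let $\mathcal G$ be the event that $\|\Gamma\|\le3\sqrt N$ and all singular values of all $\Gamma_g$ lie in $[\sqrt d/2,3\sqrt d]$. Its complement has probability at most $CGe^{-cd}\to0$.

For $n\times n$ matrices, use the normalized quantities
$$|U|_1=\|U\|_*/n,\quad|U|_2=\|U\|_F/\sqrt n,\quad|U|_\infty=\|U\|,\quad\langle U,\tilde U\rangle=\operatorname{tr}(U'\tilde U)/n.$$
Let $\mathbb A$ be the symmetric $d\times d$ matrices. Let $\mathbb B$ be the symmetric block diagonal $N\times N$ matrices with block sizes $k_g$. Their dimensions are $D$ and $\rho D$. For a constant $c_0\in(0,1]$ chosen below, define two kinds of witness.

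- **Case A:** $U\in\mathbb A$ with $|U|_1=1$, $\operatorname{tr}U=0$, and $\Gamma_g'U\Gamma_g\preceq c_0\sqrt{dk}\,I$ for all $g$.
- **Case B:** $U\in\mathbb B$ with $|U|_1=1$, $U\succeq0$, and $\Gamma U\Gamma'$ a multiple of $I$.

Suppose that $\mathcal G$ holds and Case A has no witness. The traceless part $\Delta_0$ of any $\Delta\in\mathcal C$ satisfies $\Gamma_g'\Delta_0\Gamma_g\preceq9(\operatorname{tr}\Delta)_-I$, where $x_-=\max(-x,0)$. Hence
$$\|\Delta_0\|_*\le9c_0^{-1}\sqrt R\,(\operatorname{tr}\Delta)_-.$$
Since $I\notin\mathcal C$, this forces $\operatorname{tr}\Delta\le0$. Since $\sqrt R\le CG^{1/4}$, it proves (a).

For (b), consider the subspace $\{(\Gamma_g'\Delta\Gamma_g)_g:\operatorname{tr}\Delta=0\}$ of $\mathbb B$. By separation, either it contains a negative definite element or it is orthogonal to a nonzero $U\succeq0$. The second alternative gives a witness for Case B. In the first, adding a small multiple of $I$ to $\Delta$ proves (b).

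It remains to exclude witnesses in Case A when $\rho\ge2+\varepsilon$, and in Case B when $\rho\le2-\varepsilon$.

**Step 3: Two lemmas.** The following notation treats both cases together.

| Case | Witness space $\mathbb U$ | Test space $\mathbb V$ | $Z$ | $(m,n)$ | $(J,\ell)$ |
|---|---|---|---|---|---|
| A | $\mathbb A$ | $\mathbb B$ | $\Gamma'$ | $(N,d)$ | $(1,d)$ |
| B | $\mathbb B$ | $\mathbb A$ | $\Gamma$ | $(d,N)$ | $(G,k)$ |

Thus $Z$ is $m\times n$, and the elements of $\mathbb U$ have $J$ blocks of size at most $\ell$. With $h=\ell\log(m/\ell)+\log J$,
$$mn\asymp Rd^2,\qquad m/\ell\asymp R,\qquad nh\le Cd^2\log R.\tag{S.1}$$
Define
$$\xi(U,Y)=\frac{\operatorname{tr}(YZUZ')-\operatorname{tr}U\operatorname{tr}Y}{\sqrt{2mn}}.$$
Let $\eta=C\log\log R/\log R$, with $C$ large enough. Call $\tau$ a *level* if it is a power of two in $[R^{1/20},R^{1/4}]$, and put
$$\mathcal T_\tau=\{T\in\mathbb U:|T|_2=1,\ |T|_\infty\le\tau\},$$
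$$\mathcal H_\tau=\{H\in\mathbb U:|H|_1\le\eta/\tau,\ \operatorname{rank}H\le4n/\tau^2\}.$$
For a subset $\mathcal S$ of $\mathbb U$ or $\mathbb V$, let $w(\mathcal S)=\mathbb E\sup_{S\in\mathcal S}\langle\zeta,S\rangle$, where $\zeta$ is standard Gaussian for $\langle\cdot,\cdot\rangle$ on that space.

**Lemma 1.** *For large $R$, outside an event of probability $\mathbb P(\mathcal G^c)+e^{-d}$, every witness equals $s(T+H)$ with $s\ge1/2$, $T\in\mathcal T_\tau$ and $H\in\mathcal H_\tau$ for some level $\tau$. In Case B, $T\succeq0$.*

**Lemma 2.** *Fix $M\ge1$ and $\delta>0$. Let $\tau$ be a level, and let $\mathcal T\subset\mathcal T_\tau$ and $\mathcal Y\subset\{Y\in\mathbb V:|Y|_2=1,|Y|_\infty\le M\}$ be nonempty compact sets. Put*
$$V=\min_{T\in\mathcal T,\,H\in\mathcal H_\tau}\ \max_{Y\in\mathcal Y}\ \xi(T+H,Y).$$
*For $R\ge R_0(M,\delta,C_0)$, we have $\mathbb P\{V<w(\mathcal Y)-w(\mathcal T)-\delta d\}\le C_{M,\delta}\,d^{-1/10}$.*

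**Step 4: Gaussian widths.** In Case A, take $\mathcal T=\mathcal T_\tau$, so that $w(\mathcal T)\le\sqrt D$. Let $\mathcal Y$ consist of all $Y\succeq0$ allowed in Lemma 2.

The matrix $\bar\zeta=\zeta/\sqrt{\rho D}$ has independent, scaled GOE blocks, with $\mathbb E|\bar\zeta|_2^2=1$ and $\mathbb E\operatorname{tr}\bar\zeta^4/N\le C$. Let $Y_0$ be obtained by clipping its eigenvalues to $[0,M/2]$. Symmetry and independence of the blocks give
$$\mathbb E|Y_0|_2^2\ge\tfrac12-C/M^2,\qquad\operatorname{var}(|Y_0|_2^2)\le CM^4/G.$$
When $|Y_0|_2\ge1/2$, the matrix $Y_0/|Y_0|_2$ lies in $\mathcal Y$ and has inner product at least $|Y_0|_2$ with $\bar\zeta$. Otherwise use $Y=I$, which lowers the bound on $w(\mathcal Y)$ by at most one. So $w(\mathcal Y)/\sqrt{\rho D/2}$ exceeds any given number below one when $M$ and $R$ are large enough.

In Case B, let $\mathcal T=\{T\in\mathcal T_\tau:T\succeq0\}$. Then $w(\mathcal T)\le\mathbb E|\zeta_+|_2\le\sqrt{\rho D/2}$. Let $\mathcal Y$ consist of all traceless $Y$ allowed in Lemma 2, with $M=3$. The normalized traceless part of a GOE matrix lies in $\mathcal Y$ with probability tending to one, so $w(\mathcal Y)=(1-o(1))\sqrt D$.

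In each case, the assumption on $\rho$ gives $w(\mathcal Y)-w(\mathcal T)\ge\varepsilon d/10$. There are at most $\log_2d$ levels. By Lemmas 1 and 2, with probability tending to one, every witness $U$ satisfies
$$\max_{Y\in\mathcal Y}\xi(U,Y)\ge\varepsilon d/40.$$
In Case B, however, $\xi(U,Y)=0$ on $\mathcal Y$. In Case A,
$$\xi(U,Y)\le c_0\sqrt{dk}\,N/\sqrt{2Nd}\le Cc_0d.$$
Taking $c_0$ to be a small multiple of $\varepsilon$ excludes all witnesses. ∎

### S3. Supporting lemmas

The next lemma bounds the effect of choosing eigenvectors after seeing $Z$. It uses the inequality of Talagrand (1996): any law $\mu$ can be coupled with the standard Gaussian law $\nu$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\nu)$. The column-by-column coupling follows the tensorization argument in that paper.

**Lemma 3.** *Let $\mathcal E\subset\mathcal G$ have probability at least $e^{-t}$. Let $O=(o_1,\dots,o_n)$ be an orthogonal matrix depending measurably on $Z$, with each column supported in one block. Under $\mathbb P(\cdot\mid\mathcal E)$, one can construct a standard Gaussian matrix $\tilde Z=(\tilde z_1,\dots,\tilde z_n)$ such that, for fixed $a_1\ge\dots\ge a_n\ge0$,*
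$$\mathbb E\sum_ja_j\|Zo_j-\tilde z_j\|^2\le Ch\sum_ja_j+Cta_1.$$

**Proof.** Let $r=\ell/m$. Partition the unit spheres of the blocks into at most $J(5/r)^\ell\le e^{Ch}$ cells of diameter at most $r$. Fix $j$. From each product of $j$ cells that contains an orthonormal frame, choose one such frame. Let $Q$ be the frame chosen for the product containing $O_{\le j}=(o_1,\dots,o_j)$.

For a fixed frame $q$, the matrix $Zq$ is unconditionally standard Gaussian. Summing over frames shows that the law of $ZQ$ given $\mathcal E$ has density at most $e^{t+Cjh}$ with respect to $\nu$.

With an independent standard Gaussian $Z^\circ$, put
$$X=\sqrt{1-r}\,ZO+\sqrt r\,Z^\circ,\qquad X^Q=\sqrt{1-r}\,ZQ+\sqrt r\,Z^\circ_{\le j}.$$
This smoothing preserves $\nu$, so $X^Q$ obeys the same density bound. On $\mathcal G$, each block of $Z$ has norm at most $3\sqrt m$. Convexity of relative entropy therefore gives
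$$\mathrm{KL}(X_{\le j}\|X^Q)\le(2r)^{-1}\mathbb E\|Z(O_{\le j}-Q)\|_F^2\le9j\ell/2.$$
Consequently, $\mathrm{KL}(X_{\le j}\|\nu)\le t+Cjh$ for every $j$.

Let $\iota_j$ be the expected relative entropy of the column $X_j$, given the earlier columns, with respect to $N(0,I_m)$. The chain rule gives $\sum_{i\le j}\iota_i\le t+Cjh$. Summation by parts then gives
$$\sum_ja_j\iota_j\le ta_1+Ch\sum_ja_j.$$
Apply Talagrand's inequality successively to these conditional laws. This produces independent standard Gaussian $\tilde z_j$ with $\mathbb E\|X_j-\tilde z_j\|^2\le2\iota_j$. Finally, $\mathbb E\|X_j-Zo_j\|^2\le10\ell\le Ch$. ∎

**Lemma 4.** *Let $X_1,X_2$ be independent standard Gaussian $q\times n$ matrices, with $q\le n$. If $|\lambda_1|\ge\dots\ge|\lambda_n|$, then*
$$\mathbb E\|X_1\operatorname{diag}(\lambda)X_2'\|_*\ge cq\,\Phi_q(\lambda),\qquad\Phi_q(\lambda)=\sum_{j\le q}|\lambda_j|+\Big(q\sum_{j>q}\lambda_j^2\Big)^{1/2}.$$

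**Proof.** The left side is convex and even in each $\lambda_j$. We may thus take $\lambda\ge0$ and decrease any of its entries.

First keep only $\lambda_1,\dots,\lambda_q$, so that the $X_i$ are square. By polar decomposition, the norm is at least
$$\operatorname{tr}\{(X_1'X_1)^{1/2}\operatorname{diag}(\lambda)(X_2'X_2)^{1/2}\}.$$
Since $\mathbb E(X_i'X_i)^{1/2}=q^{-1}\mathbb E\|X_i\|_*\,I\succeq c\sqrt q\,I$, we obtain the first term.

Next use $b_j=\min(\lambda_j,\lambda_q)$, for which $q\|b\|_\infty^2\le\|b\|^2$. Put $A=X_1\operatorname{diag}(b)X_2'$ and $B=X_2\operatorname{diag}(b)^2X_2'$. Then $\mathbb E\operatorname{tr}A'A=q^2\|b\|^2$, and
$$\mathbb E\operatorname{tr}(A'A)^2\le3q^2\,\mathbb E\operatorname{tr}B^2=3q^2\Big\{q\|b\|^4+q(q+1)\sum_jb_j^4\Big\}\le9q^3\|b\|^4.$$
Hölder's inequality gives $\mathbb E\|A\|_*\ge q^{3/2}\|b\|/3$, which yields the second term. ∎

**Proof of Lemma 1.** *Rounding the spectrum.* Write a witness as $U=O\operatorname{diag}(\lambda)O'$, with $|\lambda_j|$ decreasing and each eigenvector supported in one block. Keep the signs, and round each $|\lambda_j|^{1/2}$ down to a multiple of $R^{-1/2}$. The result $\bar\lambda$ satisfies $\|\lambda-\bar\lambda\|_1\le2n/\sqrt R$.

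On $\mathcal G$, we have $|\bar\lambda_1|\le Cd$, and there are at most $e^{Cd\log R}$ possible vectors $\bar\lambda$. In Case A, this follows by counting integer vectors in $\mathbb R^d$ of squared length at most $Rd$. In Case B, taking traces gives $\Gamma U\Gamma'\preceq9NI$. Positivity of $U$ then gives $\lambda_1\le36N/d\le CR$. So $\bar\lambda$ is a monotone sequence with at most $CR$ available values, and there are at most $(N+1)^{CR}\le e^{Cd\log R}$ of these.

Let $\mathcal E(\bar\lambda)$ be the event that $\mathcal G$ holds and some witness has rounded spectrum $\bar\lambda$. For $t=C'd\log R$ with $C'$ large, those events with probability below $e^{-t}$ have total probability at most $e^{-d}$. Fix any other $\bar\lambda$, and select a witness measurably on $\mathcal E(\bar\lambda)$. This is possible because all the conditions are semialgebraic.

*Bounding the spectrum.* Apply Lemma 3 with $a_j=|\bar\lambda_j|$. By (S.1), its right side is at most $Cd^2\log R$. Put $\tilde S=\tilde Z\operatorname{diag}(\bar\lambda)\tilde Z'$ and $\theta=(\log R/R)^{1/2}$. The Cauchy–Schwarz inequality gives
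$$\mathbb E\|ZUZ'-\tilde S\|_*\le18mn/\sqrt R+C(d^2\log R)^{1/2}(mn)^{1/2}\le Cmn\theta.\tag{S.2}$$

In Case B, take $q=\lfloor d/2\rfloor$. An off-diagonal $q\times q$ block of $ZUZ'$ vanishes. Lemma 4 and (S.2) give $\Phi_q(\bar\lambda)\le Cn\theta$.

In Case A, let $M_g$ be the $g$th diagonal block of $\tilde S-(\sum_j\bar\lambda_j)I$, which has mean zero. The diagonal blocks of $ZUZ'$ are at most $(d/\sqrt R)I$, and $|\sum_j\bar\lambda_j|\le2d/\sqrt R$. Passing to diagonal blocks does not increase the nuclear norm, so (S.2) gives
$$\sum_g\mathbb E\|M_g\|_*=2\sum_g\mathbb E\operatorname{tr}(M_g)_+\le Cmn\theta.$$
Take $q=\max(1,\lfloor\min_gk_g/2\rfloor)$. Lemma 4 gives $\mathbb E\|M_g\|_*\ge cq\Phi_q(\bar\lambda)$. For $k_g\ge2$, apply it to an off-diagonal block. For $k_g=1$, first symmetrize, using that half the difference of two independent $\chi_1^2$ variables is distributed as a product of two independent standard normals. Since $Gq\asymp m$, again $\Phi_q(\bar\lambda)\le Cn\theta$.

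In both cases $q\asymp n/R$. Outside the exceptional event, the spectrum of every witness therefore has a decomposition
$$\lambda=a+b,\qquad\|a\|_1\le Cn\theta,\qquad\|b\|^2\le Cn\log R.\tag{S.3}$$

*Choosing the level.* Let $T_u$ be $U$ with its eigenvalues clipped to $[-u,u]$, and put $H_u=U-T_u$. The function
$$\psi(u)=|T_u|_2^2+2u|H_u|_1=n^{-1}\min_{a+b=\lambda}(\|b\|^2+2u\|a\|_1)$$
has derivative $2|H_u|_1$. For $1\le u\le\sqrt R$, we have $\psi(u)\ge2|U|_1-1=1$, and $\psi(u)\le C\log R$ by (S.3).

Apply the mean value theorem to $\log\psi$ as a function of $\log u$. It gives $u\in[R^{1/16},R^{1/8}]$ with $2u|H_u|_1\le\eta\psi(u)/2$. Put $s=|T_u|_2$. For large $R$,
$$1/2\le s^2\le C\log R,\qquad u|H_u|_1\le\eta s^2/2,\qquad\operatorname{rank}H_u\le ns^2/u^2.$$
Take $T=T_u/s$ and $H=H_u/s$, and let $\tau$ be the power of two in $[u/s,2u/s)$. ∎

For the last auxiliary lemma, put $[U]=\max(|U|_2,R^{-1/4}|U|_\infty)$. Let $\kappa m$ be the largest squared norm of a block of $Z$, so that $\mathbb E\kappa\le C$.

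**Lemma 5.** *In (i) and (ii), $U$ and $Y$ have the block patterns of $\mathbb U$ and $\mathbb V$ but need not be symmetric.*

*(i) $|\operatorname{tr}(YZUZ')|\le\kappa mn|U|_1|Y|_\infty$.*

*(ii) $\Xi=\sup_{[U],[Y]\le1}|\xi(U,Y)|$ satisfies $\mathbb E\Xi\le Cd$.*

*(iii) For fixed $Y\in\mathbb V$, $\mathbb E\sup_{H\in\mathbb U,\,|H|_1\le1}|\xi(H,Y)|\le Cd\sqrt{\log R}\,|Y|_\infty$.*

**Proof.** Part (i) follows from $\|ZUZ'\|_*\le\kappa m\|U\|_*$. The Hanson–Wright inequality gives, with probability at least $1-2e^{-u}$,
$$|\xi(U,Y)|\le C\big(\sqrt u\,|U|_2|Y|_2+u|U|_\infty|Y|_\infty/\sqrt{mn}\big).$$

For (ii), take $1/4$-nets of the two unit balls of $[\cdot]$, each of size $e^{Cd^2}$. By bilinearity, $\Xi$ is at most twice the maximum over the nets. A union bound, (S.1) and integration of the tail give the claim.

For (iii), the supremum is attained at $H=nvv'$, with $v$ a unit vector in one block. Here $|H|_2=\sqrt n$ and $|H|_\infty=n$. A $1/4$-net of such vectors has size at most $J9^\ell\le e^{Ch}$. The expectation is thus at most $C(\sqrt{nh}+nh/\sqrt{mn})|Y|_\infty$, and (S.1) applies. ∎

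**Proof of Lemma 2.** We may assume $\delta<1$. Below, $o_R(1)$ tends to zero as $R\to\infty$ for fixed $M$ and $\delta$, uniformly in the other quantities.

*Discretization.* Both $\mathcal T$ and $\mathcal Y$ lie in unit balls of $[\cdot]$. Replace them by subsets that are $\delta$-nets for this norm, of size at most $(3/\delta)^{Cd^2}$.

Replace $\mathcal H_\tau$ by a subset that is a $1/R$-net for $|\cdot|_1$. Approximating the nonzero eigenvalues in $\ell_1$, and each of the at most $4n/\tau^2$ corresponding eigenvectors to accuracy $c/R$, gives such a net of log-size at most $Cnh/\tau^2\le d^2$.

By Lemma 5(i) and (ii), these replacements increase $\mathbb EV$ by at most $C\delta d+CMd/\sqrt R$. They decrease $w(\mathcal Y)$ by at most $C\delta d$, and do not increase $w(\mathcal T)$. We now work with the finite sets.

*Interpolation.* Index the pairs $(T,H)$ by $i$ and the matrices $Y$ by $j$. For $b>0$, put
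$$F(z)=-b^{-1}\log\sum_i\Big(\sum_je^{bz_{ij}}\Big)^{-1}.$$
This differs from $\min_i\max_jz_{ij}$ by at most $Cd^2\log(3/\delta)/b$. The absolute values of its second derivatives sum to at most $4b$.

Let $\chi(T,Y)$ be a centered Gaussian process, independent of $Z$, with covariance $\langle T,\tilde T\rangle\langle Y,\tilde Y\rangle$. Define
$$z_t(T,H,Y)=\xi(H,Y)+\sqrt t\,\xi(T,Y)+\sqrt{1-t}\,\chi(T,Y).$$
For a centered quadratic form $\xi$ in $Z$, integration by parts gives $\mathbb E(\xi f)=\tfrac12\mathbb E(\nabla\xi\cdot\nabla f)$. Here $\nabla\xi(U,Y)=2YZU/\sqrt{2mn}$, so
$$\mathcal K(U,Y;\tilde U,\tilde Y):=\tfrac12\nabla\xi(U,Y)\cdot\nabla\xi(\tilde U,\tilde Y)=\frac{\operatorname{tr}(Y\tilde YZ\tilde UUZ')}{mn}.$$
Summing over $\alpha=(T,H,Y)$ and $\tilde\alpha=(\tilde T,\tilde H,\tilde Y)$, we obtain
$$\frac{d}{dt}\mathbb EF(z_t)=\frac12\sum_{\alpha,\tilde\alpha}\mathbb E\,\partial_{\alpha\tilde\alpha}F(z_t)\Big\{\mathcal K(T,Y;\tilde T,\tilde Y)-\langle T,\tilde T\rangle\langle Y,\tilde Y\rangle+\frac{\mathcal K(T,Y;\tilde H,\tilde Y)}{\sqrt t}\Big\}.$$

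The first two terms in braces together equal $\{2/(mn)\}^{1/2}\xi(\tilde TT,Y\tilde Y)$. Since $[\tilde TT]\le\tau\le R^{1/4}$ and $[Y\tilde Y]\le M$, their absolute value is at most $CMR^{-1/4}\Xi/d$, uniformly in the indices. By Lemma 5(i), the numerator of the last term has absolute value at most $\kappa|\tilde HT|_1M^2\le\kappa\eta M^2$.

Integrating over $t$ gives $|\mathbb EF(z_1)-\mathbb EF(z_0)|\le CbM^2\eta$. With $b=d/\sqrt\eta$, it follows that
$$\mathbb E\min_i\max_jz_1\ge\mathbb E\min_i\max_jz_0-o_R(1)\,d.$$

*The Gaussian problem.* We use the following form of the inequality of Gordon (1985). Suppose two centered Gaussian arrays have equal covariances within each row, and the first has covariances at least as large between rows. Then, after adding the same constants to both arrays, the first has an expected $\min_i\max_j$ at least as large.

Condition on $Z$, and compare $\chi(T,Y)+\chi_0$ with $\langle\zeta,Y\rangle-\langle\zeta^\circ,T\rangle$, where $\chi_0$, $\zeta$ and $\zeta^\circ$ are independent and standard Gaussian. Their covariances differ by
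$$(1-\langle T,\tilde T\rangle)(1-\langle Y,\tilde Y\rangle)\ge0,$$
which vanishes within each row. Hence
$$\mathbb E\min_i\max_jz_0\ge\mathbb E\min_{T,H}\max_Y\{\langle\zeta,Y\rangle-\langle\zeta^\circ,T\rangle+\xi(H,Y)\}.$$
Choose $Y$ to maximize $\langle\zeta,Y\rangle$. This choice is independent of $Z$. By Lemma 5(iii), the right side is at least
$$w(\mathcal Y)-w(\mathcal T)-CMd\sqrt{\log R}/\tau.$$
Returning to the original sets, we have
$$\mathbb EV\ge w(\mathcal Y)-w(\mathcal T)-\{C\delta+o_R(1)\}d.$$

*Concentration.* Lemma 5(i) gives
$$\|\nabla\xi(U,Y)\|_F^2=2\mathcal K(U,Y;U,Y)\le2\kappa M^2|U|_2^2.$$
Moreover, $|T+H|_2\le1+\sqrt n/\tau$, and $n/\tau^2\le CR^{9/10}d\le Cd^{19/10}$. The Gaussian Poincaré inequality, applied to the locally Lipschitz function $V$, yields $\operatorname{var}V\le CM^2d^{19/10}$. Chebyshev's inequality and a rescaling of $\delta$ finish the proof. ∎
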